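# A Tight Discontinuity Bound for Tree-Sparse Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hegde, Indyk, and Schmidt gave a fast algorithm that approximates a signal with a rooted subtree of $ck$ coefficients. Its $\ell_p$-error is at most about $(c/(c-1))^{1/p}$ times that of the best subtree of $k$ coefficients. Later algorithms achieve a factor of $1+\varepsilon$ with no extra coefficients, so this tradeoff may look like an artifact of the method.**

**We show that it is the exact limit for algorithms whose output depends continuously on the signal, and we determine the cost of going beyond it. Consider wavelet trees with $n$ nodes and $\log^2 n\ll k\ll n$, and fix $c>1$ and $1\le p<\infty$. Every deterministic algorithm with a smaller constant factor has a discontinuity whose size is a constant fraction of the optimal error. We find the smallest possible fraction, asymptotically, for every factor. We also attain the original tradeoff on every tree with an $O(n\log n)$-time algorithm whose Lipschitz constant is independent of $n$ and $k$.**

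## I. Introduction

The large wavelet coefficients of a piecewise smooth signal tend to form a rooted subtree. Algorithms for compression and model-based compressive sensing exploit this structure through *tree-projection*: they replace a signal $x\in\mathbb R^n$ with a nearby signal supported on a small subtree [1, 2].

Let $\sigma(x)$ be the smallest $\ell_p$-error achievable with a subtree of $k$ nodes. Using Lagrangian relaxation, Hegde, Indyk, and Schmidt [1] find a subtree of at most $ck$ nodes with error at most $\alpha\sigma(x)$, where $\alpha$ is arbitrarily close to

$$\alpha^*(c)=\Big(1+\frac1{c-1}\Big)^{1/p}.$$

If only runtime matters, this guarantee has been superseded [4–6]. However, signals are noisy, and one would also like nearly identical signals to have nearly identical projections. Continuity is even forced when the projection is computed by a continuous architecture such as a ReLU network.

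In this paper, we show that $\alpha^*(c)$ is the threshold at which continuity is lost. We define the *jump* of an algorithm as the largest change in its output that an arbitrarily small perturbation of $x$ can cause, measured in units of $\sigma(x)$. On wavelet trees with $\log^2n\ll k\ll n$, the smallest jump of a deterministic algorithm with fixed parameters $\alpha\ge1$ and $c>1$ tends to an explicit constant $J_p(\alpha,c)$. For instance,

$$J_1(\alpha,c)=2\Big(\sqrt c-\sqrt{\alpha(c-1)}\Big)_+^2 .$$

For every $p$, this constant is positive exactly when $\alpha<\alpha^*(c)$. The lower bound places no restriction on runtime or on the values of the retained coefficients.

The lower bound uses Shapley's theorem on balanced families. It produces a signal near which the algorithm alternates between supports that cover a large subtree evenly. For the matching construction, we shrink the solution of the Lagrangian relaxation and break ties so that neighboring supports overlap as much as independent random supports would. This construction is existential. At the threshold, no tie-breaking is needed, and we obtain a fast Lipschitz algorithm. Finally, we determine the best factor of a continuous algorithm exactly for general pairs of sparsity models.

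## II. Background

### A. Tree-Sparsity

The coordinates $[n]$ are the nodes of a rooted tree of height $h\ge1$, so each node has at most $h$ proper ancestors. A *wavelet tree* is a complete $d$-ary tree with $d\ge2$. A *subtree* is a possibly empty set of nodes that is closed under taking ancestors, and $\overline P$ is the smallest subtree containing $P$. The model $\mathcal M_K$ consists of the vectors whose support lies in a subtree of at most $K$ nodes.

We fix $1\le p<\infty$ and write $\|\cdot\|$ for the $\ell_p$-norm. Then $\sigma(x)$ is the distance from $x$ to $\mathcal M_k$, where $1\le k\le n$. We write $x_P$ for the restriction of $x$ to $P$, and $w(P)=\sum_{i\in P}w_i$.

Exact projection onto a wavelet tree takes $O(nk)$ time [3]. On general trees, the problem is equivalent to $(\min,+)$-convolution [4, 7], for which a truly subquadratic algorithm was recently announced [8]. A factor of $1+\varepsilon$ with $c=1$ is achievable in nearly linear time [4–6]. These results concern runtime, not the dependence of the output on $x$.

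### B. Continuity in Nonlinear Approximation

Topological obstructions to continuous approximation are classical [9, 11], as is the use of soft thresholding to make sparse approximation continuous [10]. For unstructured sparsity and exactly continuous maps, the threshold $\alpha^*(c)$ can be derived with these methods. Closest to our setting, Liu and Barber [12] show that continuous thresholding operators are suboptimal for a different criterion, relative concavity. Dubins and Schwarz [13] use topology to bound the size of a discontinuity from below in the Borsuk–Ulam setting. We are not aware of earlier work that determines the necessary jump as a function of the approximation factor, even for unstructured sparsity.

Our shrinkage operator is built from isotonic regression, which also underlies the condensing algorithm of Baraniuk and Jones [14]. For $p=2$, it is the proximal map of one of the norms studied by Obozinski and Bach [15].

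### C. Topological Tools

For a finite set $S$, let $\Delta_S$ be the simplex of probability vectors supported in $S$. We use three standard results.

**KKMS theorem** [16]. *Let $C_A\subseteq\Delta_T$, for $\emptyset\ne A\subseteq T$, be closed sets with $\Delta_S\subseteq\bigcup_{A\subseteq S}C_A$ for every nonempty $S\subseteq T$. Then there are a point $x$ and a random set $A$ such that $x\in C_A$ always, and $\Pr[i\in A]$ is the same for all $i\in T$.*

**Carrier lemma** [17, Lemma 10.1]. *Assign to each face $F$ of a finite simplicial complex a $(\dim F-1)$-connected subspace $X_F$ of a space $X$, with $X_F\subseteq X_{F'}$ whenever $F\subseteq F'$. Then some continuous map from the complex to $X$ sends every face $F$ into $X_F$.*

**Nerve theorem** [17, Theorem 10.6]. *Suppose that a finite simplicial complex is covered by subcomplexes, and that every nonempty intersection of $j\ge 1$ of them is $(m-j+1)$-connected. Then the complex is $m$-connected if and only if the nerve of the cover is.*

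The next lemma is a known consequence; see Meshulam [18] and Kahle [19]. A *common neighbor* of a set of vertices is a vertex that is equal or adjacent to each of them.

**Lemma 1.** *If every set of at most $2m+2$ vertices of a nonempty finite graph has a common neighbor, then its clique complex is $m$-connected.*

*Proof:* We use induction on $m$, the case $m=-1$ being trivial. Cover the complex by the clique complexes of the closed neighborhoods, which are cones. Consider the intersection of $j$ neighborhoods, where $2\le j\le m+1$. Any $2(m-j+1)+2$ of its vertices, together with the $j$ centers, number at most $2m+2$. They therefore have a common neighbor, which lies in the intersection. By induction, the intersection is $(m-j+1)$-connected. The nerve contains the full $(m+1)$-skeleton of a simplex on its vertex set, so the nerve theorem applies. ∎

## III. Stable Tree-Sparse Approximation

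Let $\alpha,c\ge1$ and $K=\lfloor ck\rfloor$. An *$(\alpha,c)$-projection* is any map $\Phi:\mathbb R^n\to\mathcal M_K$ with

$$\|x-\Phi(x)\|\le\alpha\,\sigma(x)\qquad\text{for all }x. \tag{1}$$

Such a map is automatically continuous at the points of $\mathcal M_k$. We define

$$\operatorname{osc}(\Phi,x)=\lim_{\delta\to0}\ \sup_{\|x'-x\|,\,\|x''-x\|\le\delta}\|\Phi(x')-\Phi(x'')\|,\qquad \operatorname{jump}(\Phi)=\sup_{x\notin\mathcal M_k}\frac{\operatorname{osc}(\Phi,x)}{\sigma(x)} .$$

Thus $\Phi$ is continuous if and only if its jump is zero. For $c>1$, let

$$g(r)=\frac{(\alpha^p-1)(r-1)+c-1}{c},\qquad J_p(\alpha,c)=\sup_{r\ge c}\left(\frac{2c(r-c)}{r(r-1)}\right)^{1/p}\big(1-g(r)^{1/p}\big)_+ . \tag{2}$$

We have $g(r)<1$ if and only if $\alpha^p<r/(r-1)$. Hence $J_p(\alpha,c)>0$ if and only if $\alpha<\alpha^*(c)$.

**Theorem 1.** *Fix $1\le p<\infty$, $\alpha\ge1$, and $c>1$. Consider a sequence of trees and sparsities with $n/k\to\infty$ and $k/(h\log n)\to\infty$. Then the infimum of $\operatorname{jump}(\Phi)$ over all $(\alpha,c)$-projections converges to $J_p(\alpha,c)$.*

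We prove the lower bound in Section III-A and the upper bound in Section III-C.

### A. A lower bound on the jump

We first record that runs of nodes in preorder are almost subtrees.

**Lemma 2.** *Let $H\subseteq G$ be subtrees, and let $B$ be a run of consecutive nodes in the preorder listing of $G\setminus H$. Then $H\cup B$ becomes a subtree after adding the ancestors of the first node of $B$. If $B$ is an initial run, then $H\cup B$ is already a subtree.*

*Proof:* Let $j\notin H\cup B$ be an ancestor of $i\in B$. Then $j\in G\setminus H$ and $j$ precedes $i$, so $j$ precedes the first node $f$ of $B$. This is impossible for an initial run. In general, $j$ and its descendants form a preorder interval that contains $i$, and hence also $f$. ∎

The main step does not involve trees.

**Lemma 3.** *Let $T\subseteq[n]$ have $N>K$ elements, let $D>0$, and put $\kappa=K/N$. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be any map such that, for every $x$ supported in $T$, the vector $\Phi(x)$ has at most $K$ nonzeros in $T$ and $\|x-\Phi(x)\|^p\le(1-D)\|x\|^p$. Then $D\le\kappa$, and some nonzero $x$ supported in $T$ satisfies*

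$$\operatorname{osc}(\Phi,x)\ge\big(2(1-\kappa)\big)^{1/p}\big(\kappa^{1/p}-(\kappa-D)^{1/p}\big)\|x\|>0 .$$

*Proof:* For $x\in\Delta_T$, let $A(x)=\operatorname{supp}\Phi(x)\cap\operatorname{supp}x$. This set has at most $K$ elements, and it is nonempty because $\|x-\Phi(x)\|<\|x\|$. Let $C_A$ be the closure of $\{x\in\Delta_T:A(x)=A\}$. Since $A(x)\subseteq\operatorname{supp}x$, the KKMS theorem applies. It gives a point $x$ and a random set $A$ with $x\in C_A$ and $\Pr[i\in A]=t$ for all $i\in T$. From $tN=\mathbb E|A|$ we get $t\le\kappa$.

For each value of $A$, choose $x^j\to x$ with $A(x^j)=A$. The outputs $\Phi(x^j)$ are bounded, so we may assume that they converge to some $y^A$. Let $z^A$ be the restriction of $y^A$ to $\operatorname{supp}x$. Since $\operatorname{supp}x\subseteq\operatorname{supp}x^j$ for large $j$, the vector $z^A$ vanishes outside $A$.

Define $\mu\ge0$ by $\mathbb E\|z^A\|^p=\mu^p\|x\|^p$. The error bound passes to the limit, and $\mathbb E\|x_A\|^p=t\|x\|^p$. Minkowski's inequality therefore gives

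$$(1-D)\|x\|^p\ \ge\ \mathbb E\|x-x_A\|^p+\mathbb E\|x_A-z^A\|^p\ \ge\ \Big(1-t+(t^{1/p}-\mu)_+^p\Big)\|x\|^p .$$

Hence $t\ge D$ and $\mu\ge t^{1/p}-(t-D)^{1/p}$.

Now let $A'$ be an independent copy of $A$. Counting only the coordinates that lie in exactly one of the two sets, we obtain

$$\operatorname{osc}(\Phi,x)^p\ \ge\ \mathbb E\|z^A-z^{A'}\|^p\ \ge\ 2\sum_{i\in T}\Pr[i\notin A']\;\mathbb E|z_i^A|^p\ =\ 2(1-t)\mu^p\|x\|^p .$$

Both $1-t$ and $t^{1/p}-(t-D)^{1/p}$ are nonincreasing in $t$, so we may replace $t$ with $\kappa$. ∎

**Theorem 2.** *Let $T$ be a subtree with $N>K$ nodes and height $h_T<k$. Put $\rho=(k-h_T)/N$, $\kappa=K/N$, and $D=1-\alpha^p(1-\rho)$. If $D>0$, then every $(\alpha,c)$-projection satisfies*

$$\operatorname{jump}(\Phi)\ge\left(\frac{2(1-\kappa)}{1-\rho}\right)^{1/p}\big(\kappa^{1/p}-(\kappa-D)^{1/p}\big)>0 .$$

*In particular, on a wavelet tree with $n>K$, every continuous $(\alpha,c)$-projection has*

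$$\alpha^p\ge\frac{K+1}{K+1-k+\log_2(K+1)} . \tag{3}$$

*Proof:* Arrange $T$ on a cycle in preorder, and choose a uniformly random arc of $k-h_T$ nodes. The arc consists of a run and possibly an initial run. By Lemma 2, it lies in a subtree of at most $k$ nodes. Each node belongs to the arc with probability $\rho$, so

$$\sigma(x)^p\le(1-\rho)\|x\|^p\qquad\text{whenever }\operatorname{supp}x\subseteq T .$$

Together with (1), this verifies the hypothesis of Lemma 3. It also converts the conclusion of that lemma into the stated bound.

For (3), let $T$ consist of the first $K+1$ nodes in breadth-first order, so that $h_T\le\log_2(K+1)$. If $h_T\ge k$, then (3) is trivial. Otherwise, continuity forces $D\le0$, which implies (3). ∎

*Proof of the lower bound in Theorem 1:* Fix $r>c$ with $g(r)<1$; if there is none, there is nothing to prove. Apply Theorem 2 to any subtree with $N=\lceil rk\rceil$ nodes. Since $h=o(k)$, we have $\rho\to1/r$, $\kappa\to c/r$, and $\kappa-D\to(c/r)g(r)$. The bound therefore converges to the expression inside the supremum in (2). ∎

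### B. Shrinking the Lagrangian solution

Let $w_i=|x_i|^p$. Let $\theta=\theta(x)$ be the *isotonic regression* of $w$, that is, its Euclidean projection onto the cone of vectors that are nonincreasing from the root to the leaves. The vector $\theta$ is continuous in $x$, and it can be computed in $O(n\log n)$ time [20]. We denote its sorted entries by $\theta_{(1)}\ge\dots\ge\theta_{(n)}$.

**Lemma 4.** *(a) Every subtree $\Omega$ satisfies $w(\Omega)\le\theta(\Omega)$. Equality holds for the subtrees $\{\theta>\lambda\}$, $\lambda\in\mathbb R$.*

*(b) On each of its level sets, $\theta$ equals the average of $w$.*

*(c) The function $s(x)=(\sum_{j>k}\theta_{(j)})^{1/p}$ is 1-Lipschitz, and $s(x)\le\sigma(x)$.*

*Proof:* For small $\delta>0$, the vector $\theta+\delta1_\Omega$ lies in the cone. If $\Omega=\{\theta>\lambda\}$, then so does $\theta-\delta1_\Omega$. Optimality of $\theta$ gives (a), and taking differences gives (b).

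Let $Q$ be the set of vectors $q\in[0,1]^n$ in the cone with $\sum_i q_i=k$. Each such $q$ is a convex combination of indicators of subtrees. Hence $\langle w,q\rangle\le\langle\theta,q\rangle\le\sum_{j\le k}\theta_{(j)}$. By (b), equality holds for the $q\in Q$ that is 1 on $\{\theta>\theta_{(k)}\}$, constant on $\{\theta=\theta_{(k)}\}$, and 0 elsewhere. So

$$s(x)=\min_{q\in Q}\Big(\sum_i(1-q_i)|x_i|^p\Big)^{1/p}.$$

This is a minimum of 1-Lipschitz functions, and $Q$ contains the indicator of every subtree with $k$ nodes. ∎

By (a), the subtree $\{\theta>\lambda\}$ maximizes $w(\Omega)-\lambda|\Omega|$, which is the Lagrangian relaxation of [1]. We shrink the coefficients on this subtree instead of keeping them. For $\lambda\ge0$, define

$$S_\lambda(x)_i=x_i\big(1-(\lambda/\theta_i)^{1/p}\big)_+ ,$$

with value 0 if $\theta_i=0$. By (b), $\theta_i=0$ implies $x_i=0$, so $S_\lambda(x)$ is jointly continuous in $(\lambda,x)$. Also by (b),

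$$\|x-S_\lambda(x)\|^p=\sum_i\min(\theta_i,\lambda). \tag{4}$$

**Algorithm 1** (SoftTree) Lipschitz tree-sparse approximation

```
1: function SoftTree(x, k, K, p)
2:     θ ← IsotonicRegression(|x_1|^p, ..., |x_n|^p)
3:     λ ← (sum of the n − k smallest entries of θ) / (K + 1 − k)
4:     return S_λ(x)
```

**Theorem 3.** *Consider any tree, let $k\le K<n$, and put $\alpha=\big(\frac{K+1}{K+1-k}\big)^{1/p}$. Then SoftTree maps into $\mathcal M_K$, satisfies (1), and is $(1+\alpha)$-Lipschitz in $\ell_p$. It uses $O(n\log n)$ operations, counting powers and roots at unit cost. For $K=\lfloor ck\rfloor$ with $c>1$, we have $\alpha<\alpha^*(c)$.*

*Proof:* The algorithm uses $\lambda=s(x)^p/(K+1-k)\ge\theta_{(K+1)}$. So the subtree $\{\theta>\lambda\}$ has at most $K$ nodes. By (4), the $p$-th power of the error is at most $k\lambda+s(x)^p=\alpha^ps(x)^p$, which gives (1).

Next, we show that $S_\lambda$ is 1-Lipschitz for fixed $\lambda$. On a level set $B$ of $\theta$, it applies the map $R(z)=z(1-\tau/\|z\|)_+$ to $x_B$, where $\tau=(\lambda|B|)^{1/p}$. Let $a=\|z\|\ge b=\|z'\|$. If $b\le\tau$, then $\|R(z)-R(z')\|=(a-\tau)_+\le a-b$. Otherwise,

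$$\|R(z)-R(z')\|=\Big\|\Big(1-\frac\tau a\Big)(z-z')+\Big(\frac\tau b-\frac\tau a\Big)z'\Big\|\le\Big(1-\frac\tau a\Big)\|z-z'\|+\frac\tau a(a-b).$$

Both bounds are at most $\|z-z'\|$. Thus the continuous map $S_\lambda$ agrees at each point with one of finitely many 1-Lipschitz maps, one for each partition of $[n]$. Near any $x$, only maps that agree with $S_\lambda$ at $x$ can occur. So $\|S_\lambda(x')-S_\lambda(x)\|\le\|x'-x\|$ for $x'$ near $x$, and the global bound follows along line segments.

Finally, let the signals $x,x'$ have parameters $\lambda\le\lambda'$. Summing over the level sets in $\{\theta(x)>\lambda\}$ and using Lemma 4(c), we get

$$\|S_\lambda(x)-S_{\lambda'}(x)\|\le K^{1/p}\big(\lambda'^{1/p}-\lambda^{1/p}\big)\le\alpha\|x-x'\| .$$

Adding $\|S_{\lambda'}(x)-S_{\lambda'}(x')\|\le\|x-x'\|$ gives the Lipschitz bound. Line 2 dominates the runtime, and the last claim follows from $K+1>ck$. ∎

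### C. Matching the lower bound

Below the threshold, we cannot shrink enough to remove all nodes that compete for the last places in the support, so we must choose among them. Lemma 3 charges the distance between two independent random choices. We now arrange that no two neighboring choices are much further apart than this.

*Proof of the upper bound in Theorem 1:* Fix $\varepsilon>0$, sufficiently small in terms of $c$, and go far enough along the sequence. Constants in $O(\cdot)$ depend only on $c$ and $p$. Put $L=\lfloor(c-2\varepsilon)k\rfloor$ and $\ell=\lceil2ch/\varepsilon\rceil$, so that $k<L<n$.

*Step 1: Candidate supports.* A *window* is a pair of subtrees $H\subset G$ with $|H|<L\le|G|$. We order windows by writing $(H,G)\preceq(H',G')$ if $H'\subseteq H$ and $G\subseteq G'$. The chains of windows are the faces of a simplicial complex $\mathcal W$ of dimension less than $n$.

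For each window, cut the preorder listing of $G\setminus H$ into *pieces* of $\ell$ nodes, the last one possibly shorter. A set $P$ is *admissible* for the window if it is the union of $H$ and some pieces, and $\big||P|-L\big|\le\varepsilon k$. Such a set uses at most $ck/\ell+1\le\varepsilon k/h$ pieces. By Lemma 2,

$$|\overline P\setminus P|\le\varepsilon k,\qquad \overline P\setminus P\subseteq G\setminus H,\qquad|\overline P|\le ck. \tag{5}$$

Form a graph whose vertices are the pairs consisting of a window and an admissible set. Join two vertices with sets $P,P'$ if their windows are comparable and

$$|P\triangle P'|\le2L\big(1-L/|G|\big)+6\varepsilon k, \tag{6}$$

where $(H,G)$ is the larger window. Let $X$ be the clique complex of this graph. For a chain $F$, let $X_F$ be the subcomplex induced by the vertices whose window belongs to $F$.

*Step 2: Each $X_F$ is $n$-connected.* Let $(H,G)$ be the largest window in $F$. Form a random set $P$ by adding each of its pieces to $H$ independently with probability $t=(L-|H|)/(|G|-|H|)$. Then $\mathbb E|P|=L$. The set $P'$ of any vertex of $X_F$ satisfies $H\subseteq P'\subseteq G$, so

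$$\mathbb E|P\cap P'|=|H|+t(|P'|-|H|)\ \ge\ |H|+\frac{(L-|H|)^2}{|G|-|H|}-\varepsilon k\ \ge\ \frac{L^2}{|G|}-\varepsilon k .$$

The last step is the Cauchy–Schwarz inequality.

Both $|P|-|H|$ and $|P\cap P'|-|H|$ are sums of independent variables in $[0,\ell]$ with mean at most $ck$. By the Chernoff bound, each deviates from its mean by more than $\varepsilon k$ with probability at most $2\exp(-\varepsilon^2k/(3c\ell))$. This is $o(1/n)$ because $k/(h\log n)\to\infty$. If neither deviates, then $P$ is admissible, and $|P\triangle P'|=|P|+|P'|-2|P\cap P'|$ satisfies (6). By a union bound, any $2n+2$ vertices of $X_F$ have a common neighbor in $X_F$. Lemma 1 proves the claim.

The carrier lemma now gives a continuous map $f:\mathcal W\to X$ that sends each face $F$ into $X_F$.

*Step 3: Selecting a support.* For a signal $x$, let $v=\theta_{(L)}$, and suppose for now that $v>0$. For $a\in(0,\varepsilon]$, the sets

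$$H_a=\{\theta>(1+a)v\},\qquad G_a=\{\theta>(1-a)v\}$$

form a window, and these windows form a chain. The distribution of $(H_a,G_a)$ for uniformly random $a$ is therefore a point $\pi(x)$ of $\mathcal W$. For all but finitely many $a$, the window $(H_a,G_a)$ is constant near $x$. So $\pi$ is continuous on $\{v>0\}$ by dominated convergence.

Let $P(x)$ be the set of a vertex with the largest barycentric coordinate in $f(\pi(x))$. This set is admissible for one of the windows $(H_a,G_a)$. The largest coordinate is bounded away from zero, so every vertex selected sufficiently near $x$ has a positive coordinate in $f(\pi(x))$. We conclude:

(∗) *All sets selected sufficiently near $x$ are admissible for windows $(H_a,G_a)$ of $x$ itself, and any two of them satisfy (6).*

*Step 4: The error.* Let $P$ be admissible for $(H,G)=(H_a,G_a)$. On $G\setminus H$, we have $(1-\varepsilon)v<\theta_i\le(1+\varepsilon)v$.

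Consider a piece $B$. Lemma 2, applied to the runs before and after $B$, shows that the subtree $\Omega=\overline{G\setminus B}$ contains at most $h$ nodes of $B$. By Lemma 4(a),

$$w(B)\ge w(G)-w(\Omega)\ge\theta(G)-\theta(\Omega)\ge\theta(B)-(1+\varepsilon)hv .$$

Summing over the pieces of $P$ and using $w(H)=\theta(H)$ gives

$$w(P)\ge\theta(P)-O(\varepsilon)kv. \tag{7}$$

The set $P$ consists of $H$ and at least $L-|H|-\varepsilon k$ nodes of $G\setminus H$. Hence $\theta(P)\ge\sum_{j\le L}\theta_{(j)}-O(\varepsilon)kv$. By Lemma 4(c), $\sum_{j>L}\theta_{(j)}\le\sigma(x)^p-(L-k)v$. Combining these bounds with (7), we get

$$w([n]\setminus P)\le\sigma(x)^p-(c-1-O(\varepsilon))kv .$$

Next, Lemma 4 and (5) give $\sum_{i\in H}w_i/\theta_i=|H|$ and $w(P\setminus H)\le\theta(\overline P\setminus H)\le(1+\varepsilon)v(ck-|H|)$. Therefore $\sum_{i\in P}w_i/\theta_i\le(c+O(\varepsilon))k$. So there is a constant $C=C(c)$ such that, for all $\lambda\ge0$,

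$$\|x-S_\lambda(x)_P\|^p\le w([n]\setminus P)+\lambda\sum_{i\in P}\frac{w_i}{\theta_i}\le\sigma(x)^p-(c-1-C\varepsilon)kv+(c+C\varepsilon)k\lambda .$$

We now define

$$\lambda(x)=\frac{(\alpha^p-1)\sigma(x)^p+(c-1-C\varepsilon)kv}{(c+C\varepsilon)k},\qquad\Phi(x)=S_{\lambda(x)}(x)_{P(x)} .$$

The function $\lambda$ is continuous and nonnegative. The preceding bound gives (1), and (5) gives $\Phi(x)\in\mathcal M_K$.

If $v=0$, we set $\Phi(x)=S_{\lambda(x)}(x)$. The subtree $\{\theta>0\}$ then has fewer than $L$ nodes, and (4) gives (1). For every $x$, the two vectors $\Phi(x)$ and $S_{\lambda(x)}(x)$ agree on $\{\theta>(1+\varepsilon)v\}$, so $\|\Phi(x)-S_{\lambda(x)}(x)\|^p\le(1+\varepsilon)nv$. Hence $\Phi$ is continuous wherever $v=0$.

*Step 5: The jump.* Let $v>0$, and define $r$ by $\sigma(x)^p=(r-1)kv$. Lemma 4(c) gives $r\ge L/k\ge(c+1)/2$. It also gives $(|G_a|-k)(1-\varepsilon)v\le\sigma(x)^p$, so that $|G_a|\le rk/(1-\varepsilon)$.

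Let $P,P'$ be two sets as in (∗). Applying Lemma 4(a) to $\overline P\cup\overline{P'}$ and using (5), we find $w(P\cup P')\le\theta(P\cup P')+O(\varepsilon)kv$. Together with (7) and (6), this yields

$$\begin{aligned}w(P\triangle P')&=2w(P\cup P')-w(P)-w(P')\\&\le\theta(P\triangle P')+O(\varepsilon)kv\ \le\ \Big(\frac{2c(r-c)}r+O(\varepsilon)\Big)kv .\end{aligned}$$

For $i\in P\triangle P'$, we have $\lambda(x)/\theta_i\ge\lambda(x)/((1+\varepsilon)v)\ge(1-O(\varepsilon))g(r)$. So $S_{\lambda(x)}$ multiplies $x_i$ by at most $(1-g(r)^{1/p})_++O(\varepsilon)$.

By (∗), every limit point of $\Phi$ at $x$ has the form $S_{\lambda(x)}(x)_P$ for such a set $P$. Since $r-1\ge(c-1)/2$, we obtain

$$\frac{\operatorname{osc}(\Phi,x)^p}{\sigma(x)^p}\le\frac{2c(r-c)_+}{r(r-1)}\big(1-g(r)^{1/p}\big)_+^p+O(\varepsilon)\le J_p(\alpha,c)^p+O(\varepsilon),$$

uniformly in $x$. Letting $\varepsilon\to0$ completes the proof. ∎

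### D. General sparsity models

For continuous maps, the best factor can be found exactly, and without a tree. Let $\mathbb A\subseteq\mathbb B$ be families of subsets of $[n]$ that are closed under taking subsets. Assume that $\mathbb A$ contains all singletons and that $[n]\notin\mathbb B$. Let $Q=\operatorname{conv}\{1_A:A\in\mathbb A\}$ and

$$\rho=\max_{T\notin\mathbb B}\ \max_{q\in Q}\ \min_{i\in T}q_i\in(0,1).$$

Thus $1/\rho$ is the smallest fractional covering number, by members of $\mathbb A$, of a support outside $\mathbb B$. Fractional covers also arise in convex relaxations of structured sparsity [15].

**Theorem 4.** *There is a continuous map $\Phi:\mathbb R^n\to\mathbb R^n$ with $\operatorname{supp}\Phi(x)\in\mathbb B$ and $\|x-\Phi(x)\|\le\alpha\min_{A\in\mathbb A}\|x-x_A\|$ for all $x$ if and only if $\alpha^p\ge1/(1-\rho)$.*

*Proof:* Let $T$ and $q$ attain $\rho$. Averaging over a convex decomposition of $q$ gives $\min_A\|x-x_A\|^p\le(1-\rho)\|x\|^p$ for every $x$ supported in $T$. No member of $\mathbb B$ contains $T$. If $\alpha^p(1-\rho)<1$, then Lemma 3 with $K=|T|-1$ shows that $\Phi$ is discontinuous.

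For the converse, we use the logarithmic objective of Eisenberg and Gale [21]. Let $q=q(x)$ maximize $\sum_{i\in\operatorname{supp}x}w_i\log q_i$ over $Q$. Its entries on $\operatorname{supp}x$ are positive and unique. Define

$$\Phi(x)_i=x_i\left(1-\Big(\frac{\rho}{1-\rho}\cdot\frac{1-q_i}{q_i}\Big)^{1/p}\right)_+$$

on $\operatorname{supp}x$, and $\Phi(x)_i=0$ elsewhere. The support lies in $\{i:q_i>\rho\}$, which belongs to $\mathbb B$ by the definition of $\rho$.

For $A\in\mathbb A$, optimality of $q$ in the direction $1_A-q$ gives $\sum_{i\in A}w_i/q_i\le w([n])$, where terms with $w_i=0$ are omitted. Equivalently, $\sum_{i\in A}w_i(1-q_i)/q_i\le\|x-x_A\|^p$. Therefore

$$\|x-\Phi(x)\|^p\le\|x-x_A\|^p+\frac\rho{1-\rho}\sum_{i\in A}w_i\frac{1-q_i}{q_i}\le\frac{\|x-x_A\|^p}{1-\rho}.$$

To check continuity, let $x^j\to x$, and pass to a subsequence with $q(x^j)\to\bar q$. All logarithms are nonpositive. So for every strictly positive $q'\in Q$ and all large $j$,

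$$\sum_{i\in\operatorname{supp}x}|x^j_i|^p\log q_i(x^j)\ \ge\ \sum_i|x^j_i|^p\log q'_i .$$

Such $q'$ are dense in $Q$, so $\bar q$ is a maximizer for $x$. Hence $\bar q$ agrees with $q(x)$ on $\operatorname{supp}x$. On the other coordinates, $|\Phi(x^j)_i|\le|x_i^j|\to0$. ∎

## IV. Examples

The statements in this section refer to the asymptotic regime of Theorem 1.

First, let $p=1$ and substitute $z=1-1/r$ in (2). The expression becomes $2(cz-c+1)(1/z-\alpha)_+$. For $\alpha<c/(c-1)$, it is maximized at $z=\sqrt{(c-1)/(\alpha c)}$, which gives the formula in the introduction.

Second, the experiments in [1] use $p=2$ and $c=1.1$. Here the best factor of a continuous projection tends to $\sqrt{11}\approx3.32$. If we ask for $\alpha=1.1$ instead, then taking $r=1.3$ in (2) shows that every algorithm has a jump larger than $0.65$.

Third, suppose that no extra nodes are allowed, as in [3–6]. An $(\alpha,1)$-projection is an $(\alpha,c)$-projection for every $c>1$. Letting $c\to1$ and then $r\to1$ in (2) shows that its jump is at least $2^{1/p}-o(1)$, for any fixed $\alpha$. Exact projection has jump at most $2^{1/p}$, because two optimal subtrees satisfy $w(\Omega\triangle\Omega')\le2\sigma(x)^p$. So without extra nodes, no constant-factor approximation has an asymptotically smaller jump than exact projection.

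Finally, a $\Lambda$-Lipschitz map into $\mathcal M_K$ that fixes $\mathcal M_k$ satisfies (1) with $\alpha=1+\Lambda$. Hence $\Lambda\ge\alpha^*(c)-1-o(1)$ for fixed $c>1$. SoftTree therefore has an asymptotically optimal approximation factor among continuous maps, and its Lipschitz constant is within an additive $2+o(1)$ of the best possible.
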